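# Stochastic Shortest Path without Prior Knowledge: The Announced Cost and the Hidden Cost Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic shortest path problem when costs change adversarially and the learner is given no bound on optimal costs or hitting times.

First, suppose that the transition is unknown and that an oblivious adversary announces a new cost function and a new goal before each episode. We give an efficient algorithm whose regret against the optimal policy of every episode is $\tilde O(B_\star\sqrt{SAK}+B_\star SA)$. Here $B_\star$ bounds the optimal cost-to-go, $S$ and $A$ count states and actions, and $K$ counts episodes. This is optimal up to logarithms for every $K$. The bound is new even for a fixed cost, where it proves a conjecture of Tarbouriech et al. (2021). The previous additive terms were $B_\star S^2A$ with $B_\star$ known and $B_\star^3S^3A$ with $B_\star$ unknown. The main idea is to discard data at random times.

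Second, suppose that costs stay hidden until the episode ends. We show that the minimax rate $\sqrt{DT_\star K}$, where $D$ is the diameter, cannot be attained with high probability unless the optimal hitting time $T_\star$ is known. This answers a question of Chen and Luo (2021). For known transitions, we determine the trade-off that replaces this rate.

## 1 Introduction

**Table 1.** Results up to logarithmic factors. $T_\star$ and $T_{\max}$ are the expected hitting times of the optimal policy from the initial state and from the worst state. None of our algorithms is given $B_\star$, $T_\star$ or $T_{\max}$. The transition is unknown in the first three rows and known in the last. Our bound in the third row is for mean costs.

| Costs | Earlier work | This paper | Lower bound |
|---|---|---|---|
| Fixed, or i.i.d. per visit | $B_\star\sqrt{SAK}+B_\star S^2A$, given $B_\star$ | $B_\star\sqrt{SAK}+B_\star SA$ (Theorem 1) | Matching (Theorem 2) |
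| Adversarial, announced | — | $B_\star\sqrt{SAK}+B_\star SA$ (Theorem 1) | Matching |
| I.i.d. per episode, hidden | $\sqrt{DT_\star K}+DS\sqrt{AK}+T_{\max}^3S^3A^2$, given $T_\star,T_{\max}$ | $\sqrt{DT_\star K}+D\sqrt{SAK}+DSA$ (Theorem 3) | $\sqrt{DT_\star K}+D\sqrt{SAK}$ |
| Adversarial, hidden (high probability) | $\sqrt{DT_\star K}$, given $T_\star$ | $H+DT_\star K/H$ for a chosen $H$ (Theorem 5) | Matching (Theorem 4) |

In the stochastic shortest path (SSP) problem, a learner moves through a Markov decision process (MDP) and pays a cost at every step until it arrives at a goal. This is repeated for $K$ episodes, and the total cost is compared with that of an optimal policy.

Existing guarantees for unknown transitions share two weaknesses. They become sharp only after a long burn-in, and the best of them take parameters of the instance as input. For adversarial costs, Chen and Luo (2021) use $T_\star$ and $T_{\max}$ and pay an additive $T_{\max}^3S^2A$. They point out that removing this prior knowledge from high-probability bounds is open even when the transition is known. For a fixed cost, the best bound is $\tilde O(B_\star\sqrt{SAK}+B_\star S^2A)$. It reaches the minimax rate only for $K\ge S^3A$, and without knowledge of $B_\star$ the threshold rises to $B_\star^4S^5A$. Tarbouriech et al. (2021) conjecture that the optimal regret is $\tilde O(B_\star\sqrt{SAK}+B_\star SA)$.

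We show that an unknown transition forces neither weakness, whereas hidden costs do force prior knowledge. Our results are as follows (see Table 1).

- (Section 4) We prove the conjecture, with an algorithm that does not know $B_\star$. The same bound holds when an oblivious adversary changes the cost function, the goal and the initial state in every episode, provided it announces them. The benchmark is then the optimal policy of each episode separately. Both terms of the bound are necessary.

- (Section 5) As a consequence, we match the lower bound for the stochastically oblivious adversary of Chen and Luo (2021) under full information as soon as $K\ge SA$. The algorithm does not know $D$, $T_\star$ or $T_{\max}$.

- (Section 6) For hidden adversarial costs, the open question has a negative answer, already on two-state MDPs. A learner whose regret is at most $R$ with high probability when $T_\star=D$ must suffer $\Omega(DTK/R)$ when $T_\star\approx T$. We give a matching algorithm for known transitions. Under bandit feedback, the obstruction holds even in expectation.

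We do not determine the minimax regret when hidden adversarial costs and an unknown transition occur together.

**Technical contributions.** The term $S^2A$ appears because the optimistic value function depends on the samples on which it is evaluated. The usual remedy is a union bound over value functions, which costs a factor $S$ at every state-action pair.

Our algorithm keeps one batch of samples per pair, and after each visit replaces it by a fresh batch with a small probability. We order the batches by the time at which they are *discarded*. When a batch is discarded, the value function depends on it only through one scalar, and it does not depend on any batch discarded earlier. The errors at discard times therefore concentrate jointly, at a logarithmic price per batch. Because the discard times are random, these errors also control the errors at all other times.

A second ingredient is a confidence bound built from geometric means. It needs no bound on the range of the values, so $B_\star$ need not be known. It also lets a single concave potential replace the usual variance analysis.

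**Related work.** For fixed costs, Cohen et al. (2020) prove the lower bound $\Omega(B_\star\sqrt{SAK})$. The leading term is matched by Cohen et al. (2021), Tarbouriech et al. (2021), Chen et al. (2021b) and, through posterior sampling, Xu et al. (2026). All of these have an additive term of at least $B_\star S^2A$. The same barrier appears for average rewards (Zamir et al., 2026).

Hidden adversarial costs were introduced to SSP by Rosenberg and Mansour (2021). Chen et al. (2021a) give minimax bounds for known transitions, and dispense with $T_\star$ for *expected* regret under full information. Chen and Luo (2021) and Chen et al. (2022) treat unknown transitions. In the loop-free case, the extra $\sqrt S$ in the leading term has since been removed (Tiapkin et al., 2025; Li and Tsuchiya, 2026; Zhang, 2026). Announced rewards were studied for finite horizons by Wu et al. (2021).

The closest technique is that of Zhang et al. (2024), who remove the burn-in for finite-horizon MDPs with a separate transition at each stage. We borrow their use of disjoint batches and their union bound over the order of updates. Their argument needs the value at the next stage to be independent of the data at the current stage, which fails when states can be revisited. Freezing one coordinate to remove a dependence comes from the generative-model analysis of Agarwal et al. (2020).

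Our confidence bound is the dual form of the empirical-likelihood index of Honda and Takemura (2010). Related bounds are used for MDPs by Filippi et al. (2010) and Tiapkin et al. (2022). Theorem 6 follows the argument of Lattimore (2015). A gap between adaptivity in expectation and in high probability is known in stochastic convex optimization (Carmon and Hinder, 2024).

## 2 Preliminaries

Let $\mathcal S$ be a set of $S$ states, let $g\notin\mathcal S$ be a terminal state, and put $\mathcal X=\mathcal S\cup\{g\}$. The set of state-action pairs is $\Gamma$, and $A=|\Gamma|/S$. Playing a pair $i=(s,a)$ produces a fresh *outcome* $o=(x,\zeta)\sim P_i$, which the learner observes. Here $x\in\mathcal X$ is the next state and $\zeta\in[0,1]$ is a signal that serves to model random costs.

**Announced costs.** A *task* $\omega=(G,c)$ consists of a goal set $G\subseteq\mathcal X$ containing $g$ and a cost function $c:\Gamma\times[0,1]\to[c_{\min},1]$, where $c_{\min}>0$. Before episode $k$, the adversary announces a task $\omega_k=(G_k,c_k)$ and an initial state $s_k^1\notin G_k$. A step at pair $i$ with signal $\zeta$ costs $c_k(i,\zeta)$. The episode ends on reaching $G_k$.

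Tasks come from a menu $\Omega$ of size at most $m$. The menu is fixed in advance and is not shown to the learner. The choice from the menu and the initial state may depend on the whole past. Two cases matter most.

- An oblivious adversary with an arbitrary sequence of tasks corresponds to $m=K$.
- Standard SSP with unknown i.i.d. costs corresponds to $m=1$, with the signal equal to the cost.

**Hidden costs.** This is the model of Chen and Luo (2021). Every episode runs from a fixed state $s_0$ to $g$. The adversary picks $c_k:\Gamma\to[0,1]$ before episode $k$. Only after the episode does the learner see all of $c_k$ (full information) or its values at the visited pairs (bandit feedback).

**Important concepts.** A stationary policy is *proper* if it reaches the goal almost surely from every state. We assume that every task has one. The optimal cost-to-go $V^\star_\omega$ vanishes on $G$ and elsewhere satisfies (Bertsekas and Tsitsiklis, 1991)
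$$V^\star_\omega(s)=\min_aQ^\star_\omega(s,a),\qquad Q^\star_\omega(i)=\mathbb E_{(x,\zeta)\sim P_i}\big[c(i,\zeta)+V^\star_\omega(x)\big].$$
Let $B_\star=\max\{1,\max_{\omega\in\Omega,\,s}V^\star_\omega(s)\}$. The *fast policy* minimizes the expected time to reach $g$. The diameter $D$ is its largest expected hitting time over all states.

For hidden costs, $J_k^\pi(s)$ is the cost-to-go of $\pi$ under $c_k$. We let $\pi^\star$ be a deterministic proper policy that minimizes $\sum_kJ^\pi_k(s)$ at every $s$. Its expected hitting time is $T_\star$ from $s_0$ and $T_{\max}$ from the worst state.

**Learning objective.** Let $C_K$ be the total cost that the learner pays. The regrets for announced and hidden costs are, respectively,
$$R_K^{\rm dyn}=C_K-\sum_{k=1}^KV^\star_{\omega_k}(s_k^1),\qquad R_K=C_K-\sum_{k=1}^KJ_k^{\pi^\star}(s_0).$$

**Other notation.** $N_k(i)$ counts the visits to $i$ in episode $k$, and $q_\pi(i)$ is the expected count under $\pi$ from $s_0$. We write $\langle\cdot,\cdot\rangle$ for the inner product and $[u]_+=\max\{u,0\}$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms, including $\ln(1/c_{\min})$.

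## 3 Optimism with Random Forgetting

**A range-free confidence bound.** For $y\in\mathbb R_{\ge0}^n$ and a level $\ell>0$, define
$$\mathrm{lcb}_\ell(y)=\frac n{n+1}\,\sup_{z\ge0}\Big\{e^{-\ell/n}\prod_{r=1}^n(y_r+z)^{1/n}-z\Big\}.\tag{1}$$
For an empty sample the value is $0$. As in Tarbouriech et al. (2021), the factor $n/(n+1)$ makes planning a contraction.

**Lemma 1.** *(a) The function $\mathrm{lcb}_\ell$ is nondecreasing and $\frac n{n+1}$-Lipschitz in the sup norm, and $0\le\mathrm{lcb}_\ell(y)\le\frac n{n+1}\max_ry_r$.*

*(b) If $y_1,\dots,y_n$ are i.i.d. and nonnegative with mean $\mu$, then $\Pr(\mathrm{lcb}_\ell(y)>\mu)\le(n+1)e^{-\ell}$.*

**Planning.** Each pair $i$ holds an *active batch* $\mathcal D_i$ of outcomes and a level $\ell_i$. Fix a task $\omega=(G,c)$. For $V:\mathcal X\to\mathbb R_{\ge0}$, put
$$y_{i,\omega,V}(x,\zeta)=c(i,\zeta)+V(x).$$
For $Q\in\mathbb R_{\ge0}^\Gamma$, let $V_Q$ equal $0$ on $G$ and $\min_aQ(s,a)$ at $s\notin G$. Define
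$$(\mathcal TQ)(i)=\mathrm{lcb}_{\ell_i}\Big(\big(y_{i,\omega,V_Q}(o)\big)_{o\in\mathcal D_i}\Big).$$
For $u\ge0$, let $\mathcal T^{i,u}$ be the same operator with coordinate $i$ replaced by the constant $u$.

**Lemma 2.** *The operators $\mathcal T$ and $\mathcal T^{i,u}$ are monotone contractions. Their fixed points $Q$ and $Q^{i,u}$ satisfy the following.*

*(a) If all batches have size at most $M$, then $Q\in[0,M]^\Gamma$.*

*(b) $Q^{i,u}$ does not depend on $\mathcal D_i$, and $\|Q-Q^{i,u}\|_\infty\le|Q(i)-u|$.*

**Forgetting.** New outcomes go into a buffer that the planner does not read. At a random time, the buffer becomes the active batch and the old batch is deleted.

> **Algorithm 1: Optimism with random forgetting**
>
> **Input:** confidence level $\delta\in(0,1)$, menu size $m$.
>
> **Initialize:** for each $i\in\Gamma$, an empty batch $\mathcal D_i$, an empty buffer $\mathcal B_i$, and $j_i=\ell_i=0$.
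>
> **For** each step $t=1,2,\dots$ (counted across episodes), at state $s_t$:
>
> 1. Let $Q_t$ be the fixed point of $\mathcal T$ for the current task and batches, and let $V_t=V_{Q_t}$.
> 2. Play $a_t\in\arg\min_aQ_t(s_t,a)$ and write $i=i_t=(s_t,a_t)$. Pay the cost $\kappa_t$, observe $(x_t,\zeta_t)$, and append this outcome to $\mathcal B_i$.
> 3. With probability $\frac1{16(|\mathcal D_i|+1)}$, *replace* the batch: set $\mathcal D_i\leftarrow\mathcal B_i$, empty $\mathcal B_i$, increment $j_i$, and set $\ell_i\leftarrow\ln\big(mSA(|\mathcal D_i|+1)j_i(j_i+1)/\delta\big)$.

## 4 Announced Costs with Unknown Transition

**Analysis.** We fix a number $z\ge1$ and a time limit $M\ge2$, both used only in the proofs. Put
$$\psi(u)=\frac z{z+u},\qquad\bar\psi_{i,\omega,V}=\mathbb E_{o\sim P_i}\big[\psi(y_{i,\omega,V}(o))\big],\qquad\iota_M=\ln\frac{2mSAM}\delta.$$
The *overfit* of a batch $\mathcal D$ of pair $i$ measures how much the batch understates $y_{i,\omega,V}$:
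$$Z_i(\mathcal D,\omega,V)=\Big[\sum_{o\in\mathcal D}\ln\frac{\psi(y_{i,\omega,V}(o))}{\bar\psi_{i,\omega,V}}\Big]_+.$$

**Lemma 3.** *Let $|\mathcal D|=n$ and write $Z(V)=Z_i(\mathcal D,\omega,V)$.*

*(a) If $\mathcal D$ is i.i.d. from $P_i$ and $\omega,V$ are fixed, then $\mathbb Ee^{Z(V)}\le2$.*

*(b) $|Z(V)-Z(V')|\le2n\|V-V'\|_\infty$.*

*(c) If $u=\mathrm{lcb}_\ell((y_{i,\omega,V}(o))_{o\in\mathcal D})$, then $\psi(u)-\bar\psi_{i,\omega,V}\le2(\ell+1+Z(V))/(n+1)$.*

Consider the batch of $i_t$ that is active at the start of step $t$. Let $n_t$ be its size, $\ell_t$ its level, and $Z_t$ its overfit for the current task and $V_t$. By part (c), the one-step error of the planner, measured through $\psi$, is at most
$$\xi_t=\frac{2(\ell_t+1+Z_t)}{n_t+1}.$$
A union bound over value functions gives only $Z_t=\tilde O(S)$, and hence $\sum_t\xi_t=\tilde O(S^2A)$. The next lemma is the core of the paper. It shows that random forgetting saves the factor $S$.

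**Lemma 4.** *With probability at least $1-4\delta$, the first $M$ steps contain $O(SA\iota_M)$ replacements, and*
$$\sum_{t\le M}\xi_t=O(SA\,\iota_M^2).$$
*This holds for any rule that selects tasks and actions based on the past.*

To turn this into a regret bound, we use the concave potential
$$\phi(u)=\frac z2\big(1-\psi(u)^2\big),\qquad\phi(0)=0,\qquad\phi'(u)=(1+u/z)^{-3}.$$
It is close to the identity when $u\ll z$, and its curvature absorbs the noise of the trajectory.

**Lemma 5.** *With probability at least $1-\delta$,*
$$\sum_{t\le M}\Big(\phi\big(\kappa_t+V_t(x_t)\big)-\phi\big(Q_t(i_t)\big)\Big)\le z\sum_{t\le M}\xi_t+2z\ln\frac1\delta.$$

Up to the costs $\kappa_t$, the left side telescopes between replacements. Tuning $z$ gives our main result.

**Theorem 1.** *Let $\iota=\ln\frac{2mSAKB_\star}{c_{\min}\delta}$. For every $K\ge1$, with probability at least $1-6\delta$, Algorithm 1 completes $K$ episodes and*
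$$R_K^{\rm dyn}=O\big(B_\star\sqrt{SAK}\,\iota+B_\star SA\,\iota^2\big).$$

The algorithm is efficient. The supremum in (1) is a one-dimensional concave problem, and at step $t$ the operator $\mathcal T$ contracts by a factor at most $1-1/t$. It suffices to play an action whose $Q_t$-value is within $t^{-2}$ of the minimum, which takes $O(t\ln(2t))$ sweeps of value iteration.

Zero costs are handled as in earlier work, by running the algorithm on $\max\{c,\varepsilon\}$. This raises each optimal value by at most $\varepsilon$ times the expected hitting time of the optimal proper policy. Apart from that, $\varepsilon$ enters only through $\ln(1/\varepsilon)$.

Cohen et al. (2020) show that expected regret $\Omega(B_\star\sqrt{SAK})$ is unavoidable when $S\ge2$, $A\ge16$, $B_\star\ge2$ and $K\ge SA$. A simple construction covers the remaining values of $K$.

**Theorem 2.** *Let $A\ge2$, $SA\ge32$, $B\ge2$ and $K\ge1$. For every learner there is an instance with one known cost function, $c_{\min}=1/S$ and $B_\star\le B$, on which $\mathbb E[R_K^{\rm dyn}]\ge BSA/32$.*

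Theorem 1 is therefore optimal up to logarithms for all $K$. In particular, $K$ different tasks chosen obliviously are no harder than one task repeated $K$ times.

## 5 Stochastically Oblivious Adversary

We now turn to hidden costs, starting with the weaker adversary of Chen and Luo (2021). The functions $c_1,\dots,c_K$ are i.i.d. with mean $c$, feedback is full information, and the transition is unknown. Zero costs are allowed. In this section $\pi^\star$ is optimal for $c$. We bound the regret in mean costs,
$$\bar R_K=\sum_{k=1}^K\langle N_k-q_{\pi^\star},c\rangle.$$
Since $N_k$ is independent of $c_k$, this has the same expectation as their pseudo-regret.

Let phase $p\ge0$ consist of the episodes $2^p\le k<2^{p+1}$. At its start, the learner has seen $n=2^p-1$ cost functions, with average $\bar c$. It forms the upper estimate
$$c^+=\min\{1,\ \bar c+2\sqrt{\bar c\,\alpha}+7\alpha\},\qquad\alpha=\frac{\ln(2SAK/\delta)}n,$$
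with $c^+\equiv1$ in phase $0$. It then runs a new copy of Algorithm 1 on the single task $(\{g\},c^+)$, with confidence level $\delta/K$.

**Analysis.** Overestimating the cost moves the estimation error from the learner's trajectories to the optimal policy. No constraint on hitting times is then needed.

**Theorem 3.** *With probability at least $1-7\delta$, this algorithm ensures*
$$\bar R_K=\tilde O\big(\sqrt{DT_\star K}+D\sqrt{SAK}+DSA\big),$$
*where the logarithms involve only $S,A,K,D$ and $1/\delta$.*

For $K\ge SA$, this matches the lower bound $\Omega(\sqrt{DT_\star K}+D\sqrt{SAK})$ stated by Chen and Luo (2021).

## 6 Hidden Adversarial Costs with Unknown Hitting Time

In this section the transition is known, which only strengthens the lower bounds.

For integers $D\ge1$ and $T\ge4D$, define an MDP $\mathcal M_{D,T}$ with two decision states.

- At $s_0$, the learner may take a deterministic *short path* of $D$ steps to $g$, or *enter* a state $v$.
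- At $v$, it may *leave* by another deterministic path of $D$ steps to $g$, or *wait*. Waiting leads to $g$ with probability $1/T$ and otherwise stays at $v$.

This MDP has $2D$ states and diameter $D$.

**Analysis.** Let waiting be slightly cheaper on average than the short path, but with rare expensive episodes. To compete with waiting, the learner has to wait often. Its excess cost over the short path then behaves like a nearly fair random walk, which rises above $R$ with constant probability. At that moment the adversary makes the short path optimal, and the excess becomes regret. Full information does not help, because the learner already knows the odds.

**Theorem 4.** *Let $c_0=2^{-15}$, let $K$ be even, and let $4T\le R\le c_0\sqrt{DTK}$. For every full-information learner on $\mathcal M_{D,T}$, there is an adaptive adversary such that, with probability at least $1/8$, one of the following holds:*

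*(i) $T_\star=T_{\max}=D$ and $R_K>R$;*

*(ii) $T_\star=T_{\max}=T+1$ and $R_K\ge c_0DTK/R$.*

*An oblivious adversary achieves the same with probability at least $1/(8K)$.*

To see what this excludes, take $D=1$, so that $S=A=2$. Suppose that a learner guarantees $\tilde O(T_\star^{1-\epsilon}\sqrt K+T_{\max}^a)$ with probability $1-\delta$, for some constants $\epsilon\in(0,1)$ and $a\ge1$. Choose
$$T=\lceil K^{1/(3a)}\rceil,\qquad R=T^{\epsilon/3}\sqrt K,\qquad\delta=\frac1{9K}.$$
For large $K$, both (i) and (ii) violate the guarantee. Hence the high-probability rates of Chen et al. (2021a) and Chen and Luo (2021) cannot be achieved without knowing $T_\star$, even against an oblivious adversary.

The skewed occupancy measure of Chen et al. (2021a), tuned without reference to $T_\star$, gives a matching upper bound.

**Theorem 5.** *Suppose that the transition is known and feedback is full information. For every integer $H\in[D,DK]$, there is an efficient algorithm that uses neither $T_\star$ nor $T_{\max}$ and, against any adaptive adversary, ensures with probability at least $1-\delta$*
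$$R_K=O\Big(\Big(H+\frac{DT_\star K}H\Big)\ln\frac{2SADK}\delta\Big).$$

Take $R\approx H$ in Theorem 4. Up to logarithms, its range covers every $T\ge 4D$ for which $DTK/H$ lies between $H$ and the trivial level $DK$. The trade-off in Theorem 5 is therefore tight.

Under bandit feedback, passing to expectations does not remove the obstruction.

**Theorem 6.** *Let $T\le R\le c_0\sqrt{DTK}$. There are two stochastically oblivious adversaries on $\mathcal M_{D,T}$, with $T_\star=D$ and $T_\star=T+1$, with the following property. Any bandit learner with $\mathbb E[\bar R_K]\le R$ against the first has $\mathbb E[\bar R_K]\ge c_0DTK/R$ against the second.*

## A Omitted details for Section 3

### A.1 Proof of Lemma 1

(a) Monotonicity is clear. Taking $z=0$ shows that the supremum in (1) is nonnegative. It is at most $\max_ry_r$, because the geometric mean is at most $\max_ry_r+z$. If $\varepsilon\ge0$ is added to every $y_r$, the substitution $z'=z+\varepsilon$ shows that the supremum grows by at most $\varepsilon$. Together with monotonicity, this gives the Lipschitz bound.

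(b) The case $\mu=0$ is trivial, so let $\mu>0$. If $\mathrm{lcb}_\ell(y)>\mu$, then $\prod_r\frac{y_r+z}{\mu+z}>e^\ell$ for some $z\ge0$. Put $\theta=\mu/(\mu+z)\in(0,1]$ and expand the product, as in the analysis of universal portfolios (Cover, 1991):
$$\prod_{r=1}^n\Big(1-\theta+\theta\frac{y_r}\mu\Big)=\sum_{k=0}^n\binom nk\theta^k(1-\theta)^{n-k}U_k.$$
Here $U_k$ is the average of $\prod_{r\in I}(y_r/\mu)$ over all index sets $I$ of size $k$. The right side is a convex combination of the $U_k$, so some $U_k$ exceeds $e^\ell$. Each $U_k$ is nonnegative with mean $1$. Markov's inequality and a union bound finish the proof. ∎

### A.2 Proof of Lemma 2

Let $M$ bound the batch sizes and put $\rho=M/(M+1)$. The map $Q\mapsto V_Q$ is monotone and nonexpansive. By Lemma 1(a), both operators are therefore monotone $\rho$-contractions. Since $\rho(1+M)=M$, the operator $\mathcal T$ maps $[0,M]^\Gamma$ into itself. This proves (a).

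The operator $\mathcal T^{i,u}$ does not read $\mathcal D_i$, so neither does its fixed point. Comparing the two fixed-point equations coordinate by coordinate gives
$$\|Q-Q^{i,u}\|_\infty\le\max\big\{|Q(i)-u|,\ \rho\|Q-Q^{i,u}\|_\infty\big\}.$$
Since $\rho<1$, this proves (b). ∎

## B Omitted details for Section 4

We realize the randomness as follows. Each pair $i$ has an infinite tape of i.i.d. outcomes from $P_i$ and an infinite tape of uniform variables for the coins in line 3. All tapes are independent. Each visit to $i$ reads the next entry of both of its tapes.

The coin tape alone determines the successive batch sizes $n_{i,0}=0,n_{i,1},n_{i,2},\dots$. Given the earlier sizes, $n_{i,j+1}$ is geometric on $\{1,2,\dots\}$ with parameter $1/(16(n_{i,j}+1))$. The batches $\mathcal D_{i,0}=\emptyset,\mathcal D_{i,1},\dots$ are consecutive segments of the outcome tape. They are defined whether or not the learner ever collects them.

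Consequently, **conditionally on the coin tapes, the batches are independent i.i.d. samples with fixed sizes and fixed levels.**

Let $\mathcal F_t$ be the history up to and including the choice of $i_t$, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The quantities $V_t,n_t,\ell_t,Z_t,\xi_t$ are $\mathcal F_t$-measurable. If the interaction ends before step $M$, all later summands are taken to be zero.

**Lemma 6 (optimism).** *With probability at least $1-\delta$, at every step $V_t\le V^\star_\omega$, where $\omega$ is the current task.*

*Proof.* Condition on the coin tapes. Apply Lemma 1(b) to $y_{i,\omega,V^\star_\omega}$ on $\mathcal D_{i,j}$, for every $i$, every $\omega\in\Omega$ and every $j\ge1$. The failure probabilities sum to at most $\sum_{i,\omega,j}\frac\delta{mSAj(j+1)}\le\delta$.

If none of these events occurs, then $\mathcal TQ^\star_\omega\le Q^\star_\omega$ for every task and every choice of batches. Iterating the monotone contraction $\mathcal T$ from $Q_\omega^\star$ gives $Q_t\le Q^\star_\omega$. ∎

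### B.1 Proof of Lemma 3

We drop the subscripts $i,\omega,V$.

(a) We have $e^Z\le1+\prod_{o\in\mathcal D}\psi(y(o))/\bar\psi$, and the product has mean $1$.

(b) Since $z\ge1$, the function $\ln\psi$ is $1$-Lipschitz on $\mathbb R_{\ge0}$. Replacing $V$ by $V'$ changes each $\ln\psi(y(o))$ by at most $\|V-V'\|_\infty$. The same then holds for $\ln\bar\psi$.

(c) For $n=0$, the left side is at most $1$ and the claim is trivial. For $n\ge1$, use our fixed $z$ in (1), together with $\frac n{n+1}\ge e^{-1/n}$. This gives
$$z+u\ \ge\ e^{-(\ell+1)/n}\prod_{o\in\mathcal D}(z+y(o))^{1/n}.$$
Taking reciprocals,
$$\psi(u)\le e^{(\ell+1)/n}\prod_{o\in\mathcal D}\psi(y(o))^{1/n}\le e^{(\ell+1+Z)/n}\,\bar\psi.$$
Since $\psi(u)\le1$ and $e^{-x}\ge1-x$, we get $\bar\psi\ge\psi(u)-(\ell+1+Z)/n$. Finally, $1/n\le2/(n+1)$. ∎

### B.2 Proof of Lemma 4

Let $I_t$ indicate a replacement at step $t$, and put $p_t=\mathbb E_t[I_t]=1/(16(n_t+1))$. Let $\mathcal U=\{0,\frac1M,\frac2M,\dots,M\}$, a grid of $M^2+1$ points. At steps $t\le M$, every active batch has size less than $M$, so $Q_t\in[0,M]^\Gamma$ by Lemma 2(a).

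The proof has four steps. Each uses one event of probability at least $1-\delta$, and we work on the intersection of these events.

**Step 1: there are few replacements.** If $n'$ is geometric with parameter $p$, then $\Pr(n'<x)\le px$. Hence
$$\mathbb E[(n')^{-1/2}]=\int_0^\infty\Pr(n'<u^{-2})\,du\le\int_0^\infty\min\{1,p/u^2\}\,du=2\sqrt p.$$
It follows that $\mathbb E[(n_{i,j+1}+1)^{-1/2}\mid n_{i,j}]\le\frac12(n_{i,j}+1)^{-1/2}$. Therefore $\mathbb E[(n_{i,j}+1)^{-1/2}]\le2^{-j}$, and Markov's inequality gives
$$\Pr(n_{i,j}\le M)\le2^{-j}\sqrt{M+1}.$$
Put $\bar j=\lceil\log_2(SA\sqrt{M+1}/\delta)\rceil$. With probability at least $1-\delta$, we have $n_{i,\bar j}>M$ for all $i$. Each pair is then replaced fewer than $\bar j$ times in the first $M$ steps. So there are at most $F=SA\bar j=O(SA\iota_M)$ replacements, and $\ell_t=O(\iota_M)$ for all $t\le M$.

**Step 2: the total overfit at replacement times is small.** Condition on the coin tapes. A *script* is a deterministic sequence $(i^f,\omega^f,u^f)_{f\le F'}$ in $\Gamma\times\Omega\times\mathcal U$, of length $F'\le F$. There are at most $(1+mSA(M^2+1))^F$ scripts.

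Fix a script. Let $j^f(i)$ be the number of indices $f'<f$ with $i^{f'}=i$. The *batches of stage $f$* are $\mathcal D_{i,j^f(i)}$ for $i\in\Gamma$. Let $\mathcal D^f$ be the one that belongs to $i^f$. Let $V^f$ be the value function of the fixed point of $\mathcal T^{i^f,u^f}$, for task $\omega^f$ and the batches of stage $f$. Put
$$Z^f=Z_{i^f}(\mathcal D^f,\omega^f,V^f).$$

The batches $\mathcal D^1,\dots,\mathcal D^{F'}$ are distinct, and two facts hold.

- $V^f$ does not depend on $\mathcal D^f$, by Lemma 2(b).
- For $f'>f$, the variable $Z^{f'}$ does not depend on $\mathcal D^f$. Indeed $j^{f'}(i^f)>j^f(i^f)$, so $\mathcal D^f$ is not a batch of stage $f'$.

In $\mathbb E\prod_fe^{Z^f}$, integrate first over $\mathcal D^1$ with all other batches fixed. Only the first factor involves $\mathcal D^1$, and its integral is at most $2$ by Lemma 3(a). Among the remaining factors, only $e^{Z^2}$ involves $\mathcal D^2$, so we integrate over $\mathcal D^2$ next, and so on. This gives
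$$\mathbb E\exp\Big(\sum_fZ^f\Big)\le2^F.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every script satisfies
$$\sum_fZ^f\le F\ln\big(2+2mSA(M^2+1)\big)+\ln\frac1\delta=O(SA\iota_M^2).$$

Now let $t_1<\dots<t_{F'}$ be the replacement steps of the actual run up to time $M$. Consider the script in which $i^f=i_{t_f}$, the task $\omega^f$ is the task at step $t_f$, and $u^f$ is the grid point nearest to $Q_{t_f}(i_{t_f})$. Its batches of stage $f$ are exactly those active at the start of step $t_f$. By Lemma 2(b), $\|V_{t_f}-V^f\|_\infty\le1/M$. By Lemma 3(b), $Z_{t_f}\le Z^f+2$. Together with Step 1, this yields
$$\sum_{t\le M}I_t(\ell_t+1+Z_t)=O(SA\iota_M^2).\tag{2}$$

**Step 3: a crude bound at every step.** Condition on the coin tapes again. Apply Lemma 3(a), Markov's inequality and a union bound over $i\in\Gamma$, $j<\bar j$, $\omega\in\Omega$, and $V\in\mathcal U^{\mathcal S}$ extended by $V(g)=0$. With probability at least $1-\delta$, all the overfits $Z_i(\mathcal D_{i,j},\omega,V)$ are at most $\ln(2mF(M^2+1)^S/\delta)$.

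Round $V_t$ to the grid and use Lemma 3(b). We obtain a deterministic $b=O(S\iota_M)$ such that $\ell_t+1+Z_t\le b$ for all $t\le M$.

**Step 4: from replacement times to all times.** Put $W_t=\min\{\ell_t+1+Z_t,\ b\}$, which is $\mathcal F_t$-measurable. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\mathbb E_t\big[e^{-I_tW_t/b}\big]=1-p_t\big(1-e^{-W_t/b}\big)\le1-\frac{p_tW_t}{2b}.$$
By Lemma 7, with probability at least $1-\delta$,
$$\sum_{t\le M}p_tW_t\le2\sum_{t\le M}I_tW_t+2b\ln\frac1\delta.$$
The right side is $O(SA\iota_M^2)$ by (2) and the choice of $b$. By Step 3, $\xi_t=32p_tW_t$. This completes the proof. ∎

### B.3 Proof of Lemma 5

Put $\psi_t=\psi(Q_t(i_t))$ and $d_t=\psi(\kappa_t+V_t(x_t))-\psi_t$. Since $Q_t$ is a fixed point of $\mathcal T$, Lemma 3(c) gives $\mathbb E_t[d_t]\ge-\xi_t$.

Let $w_t=-\psi_td_t/2$. As $\psi$ takes values in $(0,1]$, we have $|w_t|\le1/2$ and $w_t^2\le d_t^2/4$. Hence
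$$X_t:=\frac{\phi(\kappa_t+V_t(x_t))-\phi(Q_t(i_t))}{2z}=\frac{\psi_t^2-(\psi_t+d_t)^2}4=w_t-\frac{d_t^2}4\le w_t-w_t^2.$$
The inequality $e^{w-w^2}\le1+w$ holds for $w\ge-1/2$. It gives $\mathbb E_t[e^{X_t}]\le1+\mathbb E_t[w_t]\le1+\xi_t/2$. Apply Lemma 7 and multiply by $2z$. ∎

### B.4 Proof of Theorem 1

Fix $M$, to be chosen below, and put
$$\Lambda=SA\iota_M^2,\qquad z=2B_\star\max\{1,\sqrt{K/\Lambda}\},\qquad\theta=\frac{2B_\star}z=\min\{1,\sqrt{\Lambda/K}\}.$$
Work on the events of Lemmas 4, 5 and 6, which hold together with probability at least $1-6\delta$.

By optimism, $0\le V_t\le B_\star$, so $\kappa_t+V_t(x_t)\le2B_\star$. On $[0,2B_\star]$ we have $\phi'\ge(1+\theta)^{-3}$. Therefore
$$\phi(\kappa_t+V_t(x_t))\ge\phi(V_t(x_t))+(1+\theta)^{-3}\kappa_t.$$
Since $Q_t(i_t)=V_t(s_t)$, Lemmas 4 and 5 give
$$(1+\theta)^{-3}\sum_{t\le M}\kappa_t\le\sum_{t\le M}\big(\phi(V_t(s_t))-\phi(V_t(x_t))\big)+O(z\Lambda).\tag{3}$$

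Within an episode, $s_{t+1}=x_t$, and $V_{t+1}=V_t$ unless a replacement occurs. Recall that $0\le\phi(u)\le u$. The sum on the right of (3) thus telescopes. The start of episode $k$ contributes at most $V^\star_{\omega_k}(s_k^1)$, and each replacement contributes at most $B_\star$.

Let $L\le B_\star K$ be the sum of $V^\star_{\omega_k}(s_k^1)$ over the episodes begun by step $M$. Using $(1+\theta)^3\le1+7\theta\le8$, we obtain
$$\sum_{t\le M}\kappa_t-L\le7\theta B_\star K+O(B_\star\Lambda+z\Lambda)=O\big(B_\star\sqrt{K\Lambda}+B_\star\Lambda\big).\tag{4}$$

In particular, $\sum_{t\le M}\kappa_t\le CB_\star(K+SA\iota_M^2)$ for an absolute constant $C$. Let $M\ge2$ be the least integer with
$$c_{\min}M>CB_\star(K+SA\iota_M^2).$$
This choice is deterministic and satisfies $\iota_M=O(\iota)$. Every step costs at least $c_{\min}$, so the $K$ episodes end in fewer than $M$ steps. Then (4) is the claimed bound.

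If the action satisfies only $Q_t(i_t)\le V_t(s_t)+t^{-2}$, Lemmas 4 to 6 are unchanged, and the right side of (3) grows by at most $\sum_tt^{-2}<2$. ∎

### B.5 Proof of Theorem 2

Arrange the states in a cycle. At each state, one action moves to the next state at cost $1/S$. The other $S(A-1)$ pairs cost $1$ and stay in place, except for one special pair that reaches $g$ with probability $1/(B-1)$. Then $B_\star\le B$.

Choose the special pair uniformly at random, and fix the learner's internal randomness. Until $g$ is reached, its sequence of actions does not depend on which pair is special. The probability that one of its first $r$ unit-cost actions reaches $g$ is therefore at most $r/(S(A-1)(B-1))$.

Take $r=\lfloor S(A-1)(B-1)/2\rfloor$. With probability at least $1/2$, the first episode costs at least $r+1\ge BSA/8$. Its expected regret is thus at least $BSA/16-B\ge BSA/32$. Later episodes have nonnegative expected regret. Some choice of the special pair attains the average. ∎

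## C Omitted details for Section 5

**Proof of Theorem 3.** Apply Lemma 8 with a union bound over pairs. With probability at least $1-\delta$, in all phases $p\ge1$ we have $|\bar c-c|\le2\sqrt{\bar c\alpha}+7\alpha$. This implies $\bar c\le2c+18\alpha$, and hence
$$c\le c^+\le c+O(\sqrt{c\alpha}+\alpha).$$

Condition on $c_1,\dots,c_K$, which are independent of the transitions. Each phase is then an instance of Theorem 1 with $m=1$, $B_\star\le D$ and $c_{\min}\ge1/K$. Let $K_p\le2^p$ be the length of phase $p$, and let $V_p^+\le D$ be the optimal value at $s_0$ under its cost $c^+$. With probability at least $1-6\delta$, all phases satisfy
$$\sum_{k\in\text{phase }p}\langle N_k,c\rangle\le\sum_{k\in\text{phase }p}\langle N_k,c^+\rangle\le K_pV_p^++\tilde O\big(D\sqrt{SAK_p}+DSA\big).$$

The entries of $q_{\pi^\star}$ sum to $T_\star$, and $\langle q_{\pi^\star},c\rangle\le D$. For $p\ge1$, the Cauchy–Schwarz inequality gives
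$$V_p^+-\langle q_{\pi^\star},c\rangle\le\min\big\{D,\ O(\sqrt{DT_\star\alpha}+T_\star\alpha)\big\}=O(\sqrt{DT_\star\alpha}).$$
The last step uses $\min\{D,T_\star\alpha\}\le\sqrt{DT_\star\alpha}$. For $p=0$ the same difference is at most $D$. Since $K_p\alpha=\tilde O(1)$, summing over the at most $1+\log_2K$ phases proves the theorem. ∎

## D Omitted details for Section 6

Both lower bounds use the following *base costs* on $\mathcal M_{D,T}$.

- The short path costs $1/2$ per step, and the leaving path costs $1$ per step.
- Entering $v$ is free.
- Waiting costs $b_k$ per step in episode $k$, where the $b_k$ are i.i.d. Bernoulli with mean $p$.

Let $X_k$ be the cost of episode $k$ minus $D/2$, and let $W_k$ be its number of waits. Given the earlier episodes, let $\alpha_k$ be the probability that the learner enters $v$, and $\beta_k$ the probability that it enters and then takes the leaving path. Write $\mathbb E_k$ for the corresponding conditional expectation.

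Each wait ends the episode with probability $1/T$, so $\mathbb E_k[W_k]=T(\alpha_k-\beta_k)$. The trajectory in episode $k$ is independent of $b_k$. Therefore
$$\mathbb E_k[X_k]=\Big(pT-\frac D2\Big)(\alpha_k-\beta_k)+\frac D2\beta_k.\tag{5}$$

### D.1 Proof of Theorem 4

Put $n=K/2$, $\Delta=DT/(2048R)\le D/4$ and $p=(D/2-\Delta)/T$. Draw $b_1,\dots,b_n$ in advance, and write $\Sigma_k=X_1+\dots+X_k$.

**The adversary.** It uses the base costs through episode $\tau$, the smaller of $n$ and the first $k$ with $\Sigma_k>R$. Let $U$ be the event $\Sigma_\tau>R$.

- On $U$, in all later episodes the short path is free, while waiting and leaving cost $1$ per step.
- Off $U$, all costs after episode $n$ are zero.

**A submartingale.** We claim that $\mathbb E_k[e^{X_k/R}]\ge1$ under the base costs. By (5),
$$\mathbb E_k[X_k]\ge-\Delta\alpha_k+D\beta_k/2.$$
If $\beta_k>\alpha_k/2$, this is nonnegative, and the claim follows from Jensen's inequality.

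Suppose instead that $\beta_k\le\alpha_k/2$. The probability that one of the first $\lfloor T/4\rfloor$ waits ends the episode is at most $\alpha_k/4$. So $W_k>T/4$ with probability at least $\alpha_k-\beta_k-\alpha_k/4\ge\alpha_k/4$. If in addition $b_k=1$, then $X_k\ge T/4-D/2\ge T/8$. Since $pT\ge D/4$,
$$\mathbb E_k\big[[X_k]_+^2\big]\ge p\cdot\frac{\alpha_k}4\cdot\frac{T^2}{64}\ge\frac{DT\alpha_k}{1024}.$$
The inequality $e^x\ge1+x+[x]_+^2/2$ now gives
$$\mathbb E_k[e^{X_k/R}]\ge1-\frac{\Delta\alpha_k}R+\frac{DT\alpha_k}{2048R^2}=1.$$
This proves the claim. By optional stopping, $\mathbb E[e^{\Sigma_\tau/R}]\ge1$.

**The overshoot.** On $U$, consider the first step at which $\Sigma_{k-1}-D/2$ plus the cost so far in the current episode $k$ exceeds $R$. At this step the quantity is at most $R+1$. Whatever the learner does afterwards, the remaining cost of the episode is stochastically dominated by $D+Y$, where $Y$ is geometric with mean $T$. Moreover,
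$$\mathbb E[e^{Y/R}]=\frac1{1-T(1-e^{-1/R})}\le\frac43,\qquad\frac{D+1}R\le\frac18.$$
Hence $\mathbb E[e^{\Sigma_\tau/R}\mathbb 1_U]\le\frac43e^{9/8}\Pr(U)\le4.2\Pr(U)$.

Let $U'$ be the event that $U$ fails and $\Sigma_n>-R$. Then
$$1\le4.2\Pr(U)+e\Pr(U')+e^{-1},$$
so $\Pr(U)+\Pr(U')\ge0.15$.

**The regret on $U$.** Over all $K$ episodes, the short path has total cost $\tau D/2$. From $v$, leaving has total cost $2nD$, and waiting has total cost-to-go at least $nT\ge4nD$. So $\pi^\star$ takes the short path at $s_0$ and leaves at $v$, which gives $T_\star=T_{\max}=D$. The learner's costs after episode $\tau$ are nonnegative, so $R_K\ge\Sigma_\tau>R$. This is (i).

**The regret on $U'$.** Let $E$ be the event $T\sum_{k\le n}b_k\le n(D-\Delta)/2$. By Chebyshev's inequality,
$$\Pr(E^c)\le\frac{2DT}{n\Delta^2}=\frac{2^{24}R^2}{DTK}\le2^{-6}.$$
On $U'\cap E$, the optimal policy enters and waits, so $T_\star=T_{\max}=T+1$. The regret satisfies
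$$R_K\ge\Sigma_n+\frac{n\Delta}2\ge\frac{DTK}{2^{13}R}-R\ge\frac{c_0DTK}R.$$
This is (ii). The total probability of (i) or (ii) is at least $0.15-2^{-6}>1/8$.

**Oblivious adversary.** Guess the switching time uniformly from $\{1,\dots,n,\text{never}\}$, independently of everything else, and fix the costs accordingly. Couple this run with the run against the adaptive adversary. The two coincide whenever the guess equals the adaptive adversary's switching time. Given the adaptive run, this has probability $1/(n+1)\ge1/K$. ∎

### D.2 Proof of Theorem 5

In each episode, the learner follows a time-dependent policy for $H$ steps and then switches to the fast policy. Represent such a plan by a vector $q$ with $d=SAH+1$ coordinates. The coordinate $q(i,h)$ is the probability of playing $i$ at step $h\le H$. The coordinate $q(\bot)$ is $D$ times the probability of switching. These vectors form a polytope $\mathcal Q$ described by flow constraints. Define the losses
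$$\tilde c_k(i,h)=(1+h/H)\,c_k(i),\qquad\tilde c_k(\bot)=4.$$

Let $\mathrm{KL}(q\|w)=\sum(q\ln(q/w)-q+w)$, and put $w\equiv1/d$ and $\eta=H/(8DK)\le1/8$. The learner plays
$$q_1=\arg\min_{q\in\mathcal Q}\mathrm{KL}(q\|w),\qquad q_{k+1}=\arg\min_{q\in\mathcal Q}\ \eta\langle q,\tilde c_k\rangle+\mathrm{KL}(q\|q_k).$$
The standard mirror descent bound for nonnegative losses (see Zimin and Neu, 2013) states that, for all $q\in\mathcal Q$,
$$\sum_k\langle q_k-q,\tilde c_k\rangle\le\frac{\mathrm{KL}(q\|w)}\eta+\eta\sum_k\langle q_k,\tilde c_k^{\,2}\rangle.$$
Since $\tilde c_k\le4$, this implies
$$\sum_k\langle q_k,\tilde c_k\rangle\le(1+8\eta)\Big(\sum_k\langle q,\tilde c_k\rangle+\frac{\mathrm{KL}(q\|w)}\eta\Big).\tag{6}$$

**Realized cost.** Put $\lambda=1/(2H)$. The hitting time $\sigma$ of the fast policy satisfies $\sigma^r\le r\sum_{t=0}^{\sigma-1}(\sigma-t)^{r-1}$. By the Markov property and induction, $\mathbb E[\sigma^r]\le r!D^r$ from every state. Hence $\mathbb E[e^{\lambda\sigma}]\le(1-\lambda D)^{-1}\le1+2\lambda D$.

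Let $X\le H$ be the cost of the first $H$ steps of episode $k$, and let $i_h$ be the pair played at step $h$. Then $X^2\le2\sum_hh\,c_k(i_h)$. Using $e^x\le1+x+x^2$ on $[0,1/2]$, we get
$$\mathbb E_k\big[e^{\lambda\langle N_k,c_k\rangle}\big]\le\mathbb E_k[e^{\lambda X}]+2e^{1/2}\lambda q_k(\bot)\le1+\lambda\langle q_k,\tilde c_k\rangle.$$
By Lemma 7, with probability at least $1-\delta$,
$$C_K\le\sum_k\langle q_k,\tilde c_k\rangle+2H\ln\frac1\delta.\tag{7}$$

**The comparator.** Let $q$ be the plan that follows $\pi^\star$ for $H$ steps. By Markov's inequality, $q(\bot)\le DT_\star/H\le T_\star$. So the entries of $q$ sum to at most $2T_\star$, and $\mathrm{KL}(q\|w)\le2T_\star\ln(Dd)+1$.

Since $\pi^\star$ is optimal from every state, $\sum_kJ_k^{\pi^\star}(s)\le DK$ for all $s$. Writing a time-weighted sum of costs as a sum of tail sums gives
$$\sum_k\sum_{i,h}h\,q(i,h)c_k(i)\le\sum_{(s,a)}q_{\pi^\star}(s,a)\sum_kJ_k^{\pi^\star}(s)\le DT_\star K.$$
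It follows that
$$\sum_k\langle q,\tilde c_k\rangle\le\sum_kJ_k^{\pi^\star}(s_0)+\frac{5DT_\star K}H.$$
Substitute these bounds into (6) and (7), and use $8\eta\sum_kJ_k^{\pi^\star}(s_0)\le H$. This gives the theorem. ∎

### D.3 Proof of Theorem 6

Put $\Delta=DT/(256R)\le D/4$. The two adversaries use the base costs with $p_\pm=(D/2\pm\Delta)/T$. Under $p_+$ the short path is optimal, and under $p_-$ entering and waiting is optimal.

Let $N$ be the number of episodes in which the learner enters $v$. By (5), the expected regret is at least $\Delta\,\mathbb E_+[N]$ under $p_+$, and at least $\Delta\,\mathbb E_-[K-N]$ under $p_-$.

The hypothesis gives $\mathbb E_+[N]\le R/\Delta$. Hence
$$\Pr\nolimits_+(N\ge K/2)\le\frac{512R^2}{DTK}\le\frac14.$$
The learner can observe $b_k$ only in episodes in which it enters $v$. The KL divergence between the two laws of its observations is therefore at most
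$$\mathbb E_+[N]\cdot\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac R\Delta\cdot\frac{32\Delta^2}{DT}=\frac18.$$
By Pinsker's inequality, $\Pr_-(N\ge K/2)\le1/2$. The expected regret under $p_-$ is thus at least $\Delta K/4=DTK/(1024R)$. ∎

## E Concentration Inequalities

**Lemma 7.** *Let $X_t$ be $\mathcal F_{t+1}$-measurable and $u_t$ be $\mathcal F_t$-measurable, with $\mathbb E[e^{X_t}\mid\mathcal F_t]\le1+u_t$. For any fixed $M$, with probability at least $1-\delta$,*
$$\sum_{t\le M}X_t\le\sum_{t\le M}u_t+\ln\frac1\delta.$$

*Proof.* Since $1+u\le e^u$, the variable $\exp(\sum_{t\le M}(X_t-u_t))$ has mean at most $1$. Apply Markov's inequality. ∎

**Lemma 8** (Cohen et al., 2020, Theorem D.3). *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $\bar X_n$ be the average of the first $n$. With probability at least $1-\delta$, for all $n\ge1$,*
$$|\bar X_n-\mu|\le2\sqrt{\frac{\bar X_n\ln(2n/\delta)}n}+\frac{7\ln(2n/\delta)}n.$$
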